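# Sparsity Limits for Near-Optimal Feedback Factorizations in Transportation Linear-Quadratic Control with an Input Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a transportation tree without an input penalty, the optimal linear-quadratic gain can be written with two graph-structured factors, one of which is inverted. We ask how many nonzero entries two such factors need when every link has a positive quadratic penalty and the cost from every initial state must be within a factor $1+\varepsilon$ of optimal. The discount factor is fixed and the feedback is a static linear function of the predicted storage. The factors may have any sparsity pattern and any condition number.

On a directed path with $N$ vertices and uniform penalty $0<\rho\le 1/2$, the answer is
$$\Theta\Big(N\min\Big\{N,\ 1+\frac{\log(1/\varepsilon)}{\log(1/\rho)}\Big\}\Big),$$
whether the inverse is on the right or on the left. On all trees with bounded out-degree and penalties bounded away from zero, $O(N\log(2/\varepsilon))$ entries suffice. This logarithmic rate fails on graphs with cycles. For cubic graphs with two-way links, a fixed uniform penalty, and girth at least $\log(1/\varepsilon)$, the smallest right-inverse factorization has $N\varepsilon^{-\Theta(1)}$ entries as $\varepsilon\to0$.

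## I. Introduction

This paper concerns the limits of sparse feedback implementation in linear-quadratic (LQ) control of transportation networks. Material is held at the vertices of a directed graph and takes one time step to cross an edge. The optimal gain is usually dense, but it may be the product of a sparse matrix and the inverse of a sparse matrix.

The closest work is that of Hansson and Löfberg [1]. For trees without an input penalty, they solve the Riccati equation explicitly and obtain a right-inverse (RI) factorization in incidence coordinates. On a directed path it has $O(N)$ nonzero entries. Adlercreutz and Pates [2] had earlier obtained left-inverse (LI) factorizations, and related structured controllers appear in [3]. A four-vertex example in [1] shows that an input penalty can fill in the RI input factor. That paper leaves open whether its graph-derived zeros remain useful under a penalty, and what happens on graphs with cycles.

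Fill-in for one choice of coordinates does not settle these questions. Other coordinates might restore sparsity, and a slightly suboptimal gain might have much sparser factors. We therefore minimize over both the coordinates and the gain.

Existing approximation results give upper bounds. Spatial decay justifies truncating the gain [4], [5], and Riccati solutions with quasiseparable data have off-diagonal blocks of small numerical rank [6]. A lower bound on those ranks would not answer our question, because even a permutation matrix can have off-diagonal blocks of full rank. We know of no earlier lower bound for near-optimal RI or LI factors with unrestricted patterns.

We show that a sparse column of an RI factorization produces a harmonic function on a time-expanded resistor network whose boundary data are almost sparse. Unique continuation then limits the accuracy. For paths we adapt the level-set method of Bou-Rabee, Cooperman, and Ganguly [7], who gave a geometric proof of the Liouville theorem in [8]. The use of planarity and the pigeonhole argument over thresholds are their ideas. The estimate needed here is a boundary estimate whose exponent depends on the number of sources, and not on their positions or on the size of the network. Other quantitative unique continuation results for nonlocal lattice operators are in [9].

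For positive diagonal penalties and static feedback from the predicted storage, we prove the following.

- On a path with any orientation, every RI column and every LI row obeys a lower bound in terms of $\varepsilon$ and the range of the penalties.
- On the directed path with uniform penalty at most $1/2$, this bound is sharp simultaneously in $N$, $\varepsilon$, and the penalty. For small penalties it is attained by widening the pattern of [1] to a band.
- On every tree, a logarithmic number of entries per column suffices. The constant depends on the discount factor, the out-degrees, and the smallest penalty.
- On two-way cubic graphs of large girth with uniform penalty, every RI column needs a positive power of $1/\varepsilon$ entries.

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The number of nonzero entries is $\operatorname{nnz}$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural, with $\log(1/0)=\infty$.

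## II. Transportation problem with an input penalty

This section states the control problem and defines the size of an implementation.

Let $G=(V,E)$ be a directed graph with $N\ge2$ vertices and $m$ edges. Column $e$ of $S\in\mathbb R^{N\times m}$ is the unit vector at the sender of $e$, and column $e$ of $R$ is the unit vector at its receiver. Put $C=R-S$. The storage $s_t$ and the material in transit $d_t$ obey
$$s_{t+1}=s_t+Rd_t-Su_t,\qquad d_{t+1}=u_t .$$

**Assumption 1.** Throughout, $0<\beta<1$ and $W=\operatorname{diag}(\rho_e)$ with every $\rho_e>0$.

In terms of the *predicted storage* $w_t=s_t+Rd_t$, the problem is
$$\text{minimize }\sum_{t\ge0}\beta^tL(w_t,u_t)\quad\text{subject to } w_{t+1}=w_t+Cu_t, \tag{1}$$
where $L(w,u)=\|w-Su\|^2+\|u\|_W^2$. The penalized cost in [1] equals $\|s_0\|^2$ plus $\beta$ times this cost, and the gains there are $\sqrt\beta$ times ours.

The form $L$ is positive definite and the zero input has finite cost. By standard LQ theory, the optimal cost is $\|w_0\|_H^2$ for some $H\succ0$, the optimal feedback is $u=F_\star w$, and
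$$L(w,u)+\beta\|w+Cu\|_H^2=\|w\|_H^2+\|u-F_\star w\|_D^2, \tag{2}$$
where
$$D=W+S^\top S+\beta C^\top HC,\qquad F_\star=D^{-1}(S^\top-\beta C^\top H).$$

**Definition 1.** A gain $F\in\mathbb R^{m\times N}$ is *$\varepsilon$-optimal* if the cost of $u_t=Fw_t$ is at most $(1+\varepsilon)\|w_0\|_H^2$ for every $w_0$.

**Definition 2.** An *RI pair* for $F$ is a pair $(Z,X)$ with $F=XZ^{-1}$. Its columns are those of $\left[\begin{smallmatrix}Z\\X\end{smallmatrix}\right]$. An *LI pair* is a pair $(K_1,K_2)$ with $F=K_1^{-1}K_2$. Its rows are those of $[K_1\ K_2]$. The *size* of a pair is its total number of nonzero entries. The smallest sizes over all $\varepsilon$-optimal gains are denoted $n_{\rm RI}(\varepsilon)$ and $n_{\rm LI}(\varepsilon)$.

**Remark 1.** The full-state factors in [1] are $Y=\left[\begin{smallmatrix}Z&-R\\0&I\end{smallmatrix}\right]$ and $U=[X\ 0]$, with $Z=[C\ \mathbf 1]$. This construction adds $2m$ entries to any RI pair. Conversely, suppose $UY^{-1}=F[I\ R]$. The matrix $[I\ R]$ has one nonzero entry per column. Hence $N$ independent columns of $[I\ R]Y$, with the matching columns of $U$, form an RI pair of no larger size.

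Our lower bounds on size thus cover all full-state RI factorizations of laws $u=F(s+Rd)$, a class that contains the optimal law. They do not cover laws that use $s$ and $d$ in other combinations, dynamic controllers, or products of more than two factors.

The first lemma relates cost to gain error. Put
$$\nu=1+\max_{v\in V}\sum_{e\text{ leaving }v}\rho_e^{-1},\qquad \kappa=\frac{\nu}{1-\beta}.$$

**Lemma 1.** Let $0\le\varepsilon\le1$.

(a) $L(w,u)\ge\|w\|^2/\nu$ and $\nu^{-1}I\preceq H\preceq(1-\beta)^{-1}I$.

(b) If $F$ is $\varepsilon$-optimal, then $\|F-F_\star\|^2\le\varepsilon/((1-\beta)\min_e\rho_e)$.

(c) If $\nu\|D\|\,\|F-F_\star\|^2\le\varepsilon/2$, then $F$ is $\varepsilon$-optimal.

All proofs are given in the appendix.

## III. Time-expanded resistor network

We now translate sparse columns and rows into potentials with few sources.

The network has a node $(v,t)$ for each $v\in V$ and each time $t\ge0$. A branch of conductance $\beta^{-t}$ joins $(v,t)$ to $(v,t+1)$. For each edge $e:v\to v'$, a branch of conductance $\beta^{-t}/\rho_e$ joins $(v,t)$ to $(v',t+1)$.

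A *potential* is a real function $\phi$ on the nodes whose time slices $\phi_t\in\mathbb R^N$ tend to zero. Its *source* at a node $x$ is $\sum_{x'}c_{xx'}(\phi(x)-\phi(x'))$, where $c_{xx'}$ is the conductance to the neighbor $x'$. The potential is *harmonic* where its source is zero.

**Lemma 2.**

(a) Let $(w_t)_{t\ge0}$ be an optimal trajectory. Then $\phi_t=\beta^tHw_t$ is a potential with source $w_0$ at time $0$ and no other source.

(b) Let $a\in\mathbb R^m$ and $\xi=D^{-1}a$. Let $(w_t)_{t\ge1}$ be the optimal trajectory from $w_1=-C\xi$. Put $\phi_t=\beta^tHw_t$ for $t\ge1$ and $\phi_0=\phi_1+S\xi$. Then
$$\phi_0=F_\star^\top a,\qquad a=W\xi+S^\top\phi_0-R^\top\phi_1 . \tag{3}$$
The only sources of this potential are $SW^{-1}a$ at time $0$ and $-RW^{-1}a$ at time $1$.

Part (b) will be applied to LI rows. For RI columns we combine part (a) with the next lemma, which turns a sparse column into a sparse vector whose image under $H$ is almost sparse.

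**Lemma 3.** Let $\|F-F_\star\|\le\gamma$, $\|w\|=1$, $u=Fw$, and $\operatorname{nnz}(w)+\operatorname{nnz}(u)\le k$. Put
$$p=w-\beta(w+Cu),\qquad q=w-Su .$$
Then $p$ and $q$ are supported on a common set of at most $2k$ vertices, and
$$\|Hp-q\|\le\|S-\beta HC\|\,\gamma,\qquad \|q\|\ge\frac{1-\sqrt\beta}{\nu}-\|S\|\gamma .$$

## IV. Paths and trees

We first give the lower bound for paths, and then two constructions that show how sharp it is.

### A. A lower bound in all coordinates

**Assumption 2.** The graph $G$ is a path with arbitrary edge orientations, and $\theta^{-1}\le\rho_e\le\theta$ for every edge.

Under this assumption, set
$$M=\frac{7\theta^2}{\beta(1-\beta)} .$$
The network of a path is planar. As a result, a potential with few sources cannot be very small at all the remaining nodes of time zero.

**Proposition 1.** Let Assumption 2 hold, let $k$ be an integer with $1\le k\le N/20$, and let $t_0\in\{0,1,2\}$. Let $\Sigma$ be a set of at most $k$ nodes, each of time at most $t_0$. Every potential that is harmonic outside $\Sigma$ satisfies
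$$\|\phi_{t_0}\|_\infty\le M^{120k}\max_{(v,0)\notin\Sigma}|\phi(v,0)| .$$

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Under Assumption 2, let $F$ be $\varepsilon$-optimal, where $0\le\varepsilon\le1$. Then every column of every RI pair for $F$, and every row of every LI pair for $F$, has at least
$$c\min\Big\{N,\ \frac{\log(1/\varepsilon)}{\log M}\Big\}$$
nonzero entries.

For $\varepsilon=0$, the bound does not depend on $\theta$ or $\beta$. Thus every positive diagonal penalty on a path, however small, forces exact factorizations to have size $\Omega(N^2)$.

### B. Widening the graph-derived support

Consider the directed path $1\to2\to\cdots\to N$, with edge $i$ leaving vertex $i$. Without a penalty, row $i$ of $F_\star C$ is supported in columns $i-1$ and $i$ [1]. For a small penalty, a band around these entries is enough.

**Theorem 2.** For each $\beta$ there is $\rho_0\in(0,1/2]$ such that the following holds. On the directed path with $W=\rho I$, $0<\rho\le\rho_0$, and $0<\varepsilon\le1$, some $\varepsilon$-optimal gain satisfies
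$$(FC)_{ij}=0\quad\text{whenever}\quad |i-j|>3+\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\rho)}\Big\rceil .$$

This gain is implemented with the coordinate matrix $Z=[C\ \mathbf 1]$ of [1], so the solve still takes $O(N)$ operations. By Theorem 1, no other coordinates reduce the size by more than a factor depending on $\beta$.

### C. Arbitrary trees

On a branching tree, a band of logarithmic width can contain polynomially many vertices. We use ranks across vertex cuts instead.

**Definition 3.** A set $\Omega\subseteq V\cup E$ is a *split at $v$* if every vertex other than $v$ lies on the same side of $\Omega$ as all its incident edges. A gain has *split rank* at most $\ell$ if, for every split $\Omega$, its submatrix with rows $E\cap\Omega$ and columns $V\setminus\Omega$ has rank at most $\ell$.

The complement of a split is a split, so the definition bounds both off-diagonal blocks.

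**Proposition 2.** Let $G$ be a tree, and let $F$ have split rank at most $\ell$, where $\ell\ge1$ is an integer. Then $F$ is a limit of gains that have RI pairs with at most $336\ell$ nonzero entries per column. It is also a limit of gains that have LI pairs with at most $336\ell$ nonzero entries per row.

The proof uses the state spaces familiar from tree realizations of linear codes [10]. Such a realization needs auxiliary variables, which a pair does not have. We encode them in small perturbations of locally supported columns. Passing to a limit in this way is in the spirit of border rank [11].

**Theorem 3.** Let $G$ be a tree with any orientation, and let $0<\varepsilon\le1$. Then
$$n_{\rm RI}(\varepsilon),\ n_{\rm LI}(\varepsilon)\le336N\big(\lceil\kappa\log(2\kappa/\varepsilon)\rceil+1\big).$$

Theorem 3 counts entries only. Its factors may be ill conditioned, and we make no claim about the cost of solving with them. Together, the three theorems determine the optimal size on the directed path.

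**Corollary 1.** On the directed path with $W=\rho I$, both $n_{\rm RI}(\varepsilon)$ and $n_{\rm LI}(\varepsilon)$ are
$$\Theta\Big(N\min\Big\{N,\ 1+\frac{\log(1/\varepsilon)}{\log(1/\rho)}\Big\}\Big)$$
for $N\ge2$, $0<\rho\le1/2$, and $0\le\varepsilon\le1$. The constants depend only on $\beta$.

## V. Graphs with cycles

We next show that Theorem 3 fails for RI pairs without the tree assumption, even when the degrees and penalties are fixed.

**Assumption 3.** The graph $G$ is obtained from a simple $3$-regular graph of girth $g$ by replacing each edge with two opposite links, and $W=\rho I$.

Let $A$ be the adjacency matrix of the undirected graph. For $\lambda\in[-3,3]$, define
$$\alpha(\lambda)=\frac{\rho+\lambda}{\rho+3},\qquad f(\lambda)=\sqrt{(1+\beta)^2-4\beta\alpha(\lambda)^2},\qquad \mu(\lambda)=\frac{2\beta\alpha(\lambda)}{1+\beta+f(\lambda)} .$$

**Lemma 4.** Under Assumption 3,
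$$H^{-1}=\tfrac{\nu}{2}\big((1-\beta)I+f(A)\big),\qquad F_\star=\rho^{-1}\big(S^\top-R^\top\mu(A)\big)H .$$

The function $f$ has square-root branch points. On a graph of large girth, they prevent a vector and its image under $f(A)$ from both being nearly sparse.

**Proposition 3.** Under Assumption 3, let $q$ be supported on a set $\Sigma$ of at most $k$ vertices, with $\|q\|_1=1$. Suppose $|(f(A)q)_v|\le\delta$ for every $v\notin\Sigma$, where $\delta>0$. Then $k\ge c\min\{\delta^{-c},e^{cg}\}$, where $c>0$ depends only on $\beta$ and $\rho$.

**Theorem 4.** Under Assumption 3, there are $c,c'>0$, depending only on $\beta$ and $\rho$, such that for $0<\varepsilon\le1$,
$$cN\min\{\varepsilon^{-c},e^{cg}\}\le n_{\rm RI}(\varepsilon)\le c'N\varepsilon^{-c'} .$$
The upper bound holds with $Z=I$.

For $g\ge\log(1/\varepsilon)$, a change of coordinates can therefore improve at most the exponent in the polynomial rate. There are arbitrarily large cubic graphs with girth $\Omega(\log N)$ [12]. On these graphs, accuracy $\varepsilon=1/N$ requires RI size $N^{1+\Omega(1)}$. On trees of bounded out-degree with the same $\beta$ and $\rho$, size $O(N\log N)$ suffices.

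## VI. Conclusions

A positive diagonal input penalty replaces the exact sparsity found in [1] by a trade-off between size and accuracy. For static feedback from the predicted storage, we determined this trade-off on the directed path with uniform penalty at most $1/2$, up to constants depending on the discount factor. For small penalties, the incidence coordinates of [1] are optimal in this sense. With bounded out-degrees and penalties bounded below, the dependence on accuracy is at most logarithmic on every tree. For RI pairs on two-way cubic graphs of large girth, it is polynomial.

We have not determined the exponent in Theorem 4, its LI counterpart, or the best dependence on $\kappa$ in Theorem 3. It is also open whether Theorem 3 holds with well-conditioned factors.

## Appendix: Proofs

### Proof of Lemma 1

The minimum of $L(w,u)$ over $u$ is $w^\top(I+SW^{-1}S^\top)^{-1}w$. The matrix $I+SW^{-1}S^\top$ is diagonal with largest entry $\nu$. The zero input has cost $\|w\|^2/(1-\beta)$. This proves (a).

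The cost of $F$ from $w$ is at least the left side of (2) at $u=Fw$. If $F$ is $\varepsilon$-optimal, then $\|(F-F_\star)w\|_D^2\le\varepsilon\|w\|_H^2$. Now (b) follows from $D\succeq W$ and (a).

Under the hypothesis of (c), part (a) gives $\|(F-F_\star)w\|_D^2\le(\varepsilon/2)L(w,Fw)$. Along the trajectory of $F$, equation (2) then gives
$$(1-\varepsilon/2)L(w_t,u_t)\le\|w_t\|_H^2-\beta\|w_{t+1}\|_H^2 .$$
Multiply by $\beta^t$, sum, and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

### Proof of Lemma 2

Differentiate (2) with respect to $w$ and $u$ at $u=F_\star w$. With $w^+=w+Cu$, this gives
$$w-Su=Hw-\beta Hw^+,\qquad Wu=S^\top Hw-\beta R^\top Hw^+ . \tag{4}$$
Equation (2) also gives $\beta\|w^+\|_H^2\le\|w\|_H^2$. Hence $\phi_t=O(\beta^{t/2})$ in both parts.

For any potential, the branch currents from time $t$ to time $t+1$ are
$$y_t=\beta^{-t}(\phi_t-\phi_{t+1}),\qquad j_t=\beta^{-t}W^{-1}(S^\top\phi_t-R^\top\phi_{t+1}). \tag{5}$$
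The source at time $t$ is $y_t+Sj_t-(y_{t-1}+Rj_{t-1})$, where the bracket is absent for $t=0$. Along an optimal trajectory, (4) gives $y_t=w_t-Su_t$ and $j_t=u_t$. Thus
$$y_t+Sj_t=w_t,\qquad y_t+Rj_t=w_{t+1}, \tag{6}$$
which proves (a).

In (b), $\phi_0=(S-\beta HC)\xi=F_\star^\top a$. Moreover,
$$a=D\xi=W\xi+S^\top(\phi_0-\phi_1)-C^\top\phi_1,$$
which is the second identity in (3). Therefore $y_0=S\xi$ and $j_0=W^{-1}a-\xi$, while (6) holds for $t\ge1$. The source at time $0$ is $y_0+Sj_0=SW^{-1}a$. The source at time $1$ is $-C\xi-y_0-Rj_0=-RW^{-1}a$. ∎

### Proof of Lemma 3

Both vectors are supported on the support of $w$ together with the endpoints of the edges in the support of $u$. Let $p_\star,q_\star$ be the vectors obtained with $u=F_\star w$. By (4), $Hp_\star=q_\star$. Hence $Hp-q=(S-\beta HC)(F-F_\star)w$.

For the optimal successor $w^+$, the inequality $\beta\|w^+\|_H^2\le\|w\|_H^2$ gives
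$$w^\top q_\star=\|w\|_H^2-\beta w^\top Hw^+\ge(1-\sqrt\beta)\|w\|_H^2\ge(1-\sqrt\beta)/\nu .$$
Finally, $\|q-q_\star\|\le\|S\|\gamma$. ∎

### Proof of Proposition 1

Number the vertices $1,\dots,N$ along the path. Let $h$ be the height function of [1], which is integer valued and increases by one along each directed edge. Place node $(i,t)$ at the point $(i,t-h(i))$. The network becomes the subgraph of the square lattice induced by
$$\{(i,j):1\le i\le N,\ j\ge-h(i)\}.$$
Call the set of nodes with first coordinate $i$ a *column*. A column is *free* if it does not meet $\Sigma$.

Suppose the conclusion fails. After scaling, $\|\phi_{t_0}\|_\infty=1$ and
$$|\phi(i,0)|\le\delta:=M^{-120k}\qquad\text{for all }(i,0)\notin\Sigma .$$
We show that few columns contain large values, and then construct a walk that visits too many such columns.

*Step 1: a local fact.* Each node has at most four branches, and their conductances differ by a factor of at most $\theta^2/\beta$. For $\eta>0$ we claim:

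(∗) If $\phi$ is harmonic at $x$, $|\phi(x)|\le\eta$, and a neighbor has $|\phi|>M\eta$, then another neighbor has $|\phi|>\eta$ with the opposite sign.

Indeed, suppose $\phi(x_1)>M\eta$ and all other neighbors have $\phi\ge-\eta$. Let $c_l$ be the conductances at $x$. Harmonicity gives
$$c_1\phi(x_1)\le\Big(c_1+2\sum_{l\ne1}c_l\Big)\eta\le c_1(1+6\theta^2/\beta)\eta\le c_1M\eta,$$
a contradiction. The other sign is symmetric.

*Step 2: few columns jump.* Let $\eta\ge\delta$. A free column *jumps at $\eta$* if it contains a node with $|\phi|>\eta$ and its earliest such node has $|\phi|>M\eta$. We claim that at most $2k$ columns jump at $\eta$.

Each component of $\{\phi>\eta\}$ is finite, since $\phi_t\to0$. It meets $\Sigma$, because otherwise harmonicity would spread its maximum to the whole connected network. The same holds for $\{\phi<-\eta\}$. These two sets thus have at most $k$ components in total.

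The *stem* of a jumping column consists of its nodes before the earliest one with $|\phi|>\eta$. It contains the node of time $0$. Stems are connected, pairwise disjoint, and disjoint from the components just counted. By (∗), the last node of each stem is adjacent to a positive component and to a negative component.

Add a vertex below the network and join it to every node of time $0$. This preserves planarity. Contract each stem and each component. For each stem, keep one edge to the new vertex and one edge to a component of each sign. If $b\ge1$ columns jump, we obtain a simple bipartite planar graph with $3b$ edges and at most $b+k+1$ vertices. Euler's formula gives $3b\le2(b+k+1)-4$, so $b\le2k$.

*Step 3: few columns are large.* Put $n=42k$. A column is *large* if it has a node of time at most $n$ with
$$|\phi|>M^{2n}\delta=M^{-36k}.$$
Consider a large free column and the thresholds $\eta_j=M^j\delta$, $0\le j<2n$. Its earliest node with $|\phi|>\eta_j$ has time in $\{1,\dots,n\}$. If the column does not jump at $\eta_j$, that node has $|\phi|\in(\eta_j,M\eta_j]$. These intervals are disjoint, so this happens for at most $n$ values of $j$.

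Each large free column therefore jumps at $n$ or more thresholds. By Step 2, there are at most $2n\cdot2k/n=4k$ such columns. Including the columns that are not free, at most $5k$ columns are large.

*Step 4: a walk.* Let $e$ be a lattice direction. Suppose $|\phi(x)|>M\eta$ and $x+e$ is a node at which $\phi$ is harmonic. By (∗), $|\phi|>\eta$ at $x+e$ or at a neighbor of $x+e$ other than $x$. Moving to such a node is a *step in direction $e$*.

Start at a node of time $t_0$ with $|\phi|=1$. After $j\le20k$ steps, we have $|\phi|>M^{-j-1}>M^{-36k}$.

First take $15k$ steps upward. Each raises the second lattice coordinate by at least one, changes the column by at most one, and increases the time by $0$, $1$, or $2$. The steps are possible because $\phi$ is harmonic at all times after $t_0$. The time stays at most $2+30k$, so all visited columns are large. They form an interval of at most $5k$ columns, on which $h$ varies by less than $5k$. The final time is therefore greater than $t_0+10k$.

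Since $N\ge20k$, there are at least $10k$ columns on one side of the current node. Take $5k$ steps toward that side. Each advances one or two columns and changes the time by at most two. Hence the required nodes $x+e$ exist and have time greater than $t_0$. The time stays at most $2+40k\le n$. This part of the walk visits $5k+1$ distinct large columns, contradicting Step 3. ∎

### Proof of Theorem 1

Consider a column or row with $k$ nonzero entries. Nonsingularity of $Z$ or $K_1$ gives $k\ge1$. We may assume $k\le N/40$. In this proof, $\lesssim$ denotes inequality up to a factor $M^{c'k}$ with $c'$ absolute. The numbers $k$, $\theta$, $\nu$, $1/\beta$, $1/(1-\sqrt\beta)$, $\|S\|$, $\|C\|$, and $\|H\|$ are all $\lesssim1$.

Put $\gamma=\|F-F_\star\|$. Lemma 1(b) gives $\gamma^2\lesssim\varepsilon$. It suffices to prove $1\lesssim\gamma$, since then $\log(1/\varepsilon)=O(k\log M)$.

*RI columns.* Scale the column to $(w,Fw)$ with $\|w\|=1$, and take $p,q$ from Lemma 3. Let $\phi$ be the potential of Lemma 2(a) with $w_0=p$. Then $\|\phi_0-q\|\lesssim\gamma$. Let $\Sigma$ be the common supporting set of $p$ and $q$, placed at time $0$.

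Proposition 1, with $2k$ in place of $k$ and $t_0=0$, gives $\|\phi_0\|_\infty\lesssim\gamma$. Since $q$ has at most $2k$ nonzero entries, $\|q\|\lesssim\gamma$. The lower bound on $\|q\|$ in Lemma 3 gives $1\lesssim\gamma$.

*LI rows.* Scale the row to $(a^\top,b^\top)$ with $\|a\|=1$, so that $b=F^\top a$. Take $\phi$ and $\xi$ from Lemma 2(b). Then $\|\phi_0-b\|\le\gamma$. Let $\Sigma$ consist of the source nodes of $\phi$ and the support of $b$ at time $0$. It has at most $2k$ nodes. Proposition 1 with $t_0=1$ and $t_0=2$ gives
$$\|\phi_1\|_\infty+\|\phi_2\|_\infty\lesssim\gamma .$$
Equations (5) and (6) at $t=1$ now give $\|C\xi\|_\infty=\|w_1\|_\infty\lesssim\gamma$.

The vector $a-S^\top b$ has at most $2k<m$ nonzero entries. On every other edge, (3) gives $|\xi_e|\lesssim\gamma$. On adjacent edges of a path, the moduli of the entries of $\xi$ differ by at most $\|C\xi\|_\infty$. Every edge is within $2k$ steps of an edge outside the support of $a-S^\top b$. Hence $\|\xi\|_\infty\lesssim\gamma$.

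From $\phi_0=\phi_1+S\xi$ and (3), we obtain $\|a\|_\infty\lesssim\gamma$. Since $\|a\|_\infty\ge k^{-1/2}$, this gives $1\lesssim\gamma$. ∎

### Proof of Theorem 2

Here $\lesssim$ hides constants that depend only on $\beta$. Put $r=\sqrt\beta$ and $\sigma=4\rho/(1-r)^2$. Take $\rho_0$ small enough that $\sigma\le1/2$ and $\sigma^2\le\rho$.

Let $w_0=C\zeta_0$. Then $w_t=C\zeta_t$ with $\zeta_{t+1}=\zeta_t+u_t$, and $w_t-Su_t=R\zeta_t-S\zeta_{t+1}$. Set $\xi_t=r^t\zeta_{t+1}$ for $t\ge0$. By Lemma 1(a) and injectivity of $C$, finite cost implies $\xi\in\ell^2$. With $\xi_{-1}=0$, define
$$(\mathcal A\xi)_t=S\xi_t-rR\xi_{t-1},\qquad(\mathcal B\xi)_t=\sqrt\rho\,(\xi_t-r\xi_{t-1}),$$
and put $\mathcal Q=\mathcal A^*\mathcal A+\mathcal B^*\mathcal B$. Up to a term that depends only on $\zeta_0$, the cost is
$$\langle\xi,\mathcal Q\xi\rangle-2\xi_0^\top(S^\top R+\rho I)\zeta_0 .$$

On the directed path, $S$ and $R$ are isometries. Hence $\mathcal A^*\mathcal A\succeq(1-r)^2I$, while $\|\mathcal B^*\mathcal B\|\le4\rho$. If $T$ is the block of $\mathcal Q^{-1}$ at times $(0,0)$, minimization gives
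$$I+F_\star C=T(S^\top R+\rho I).$$

Assign the level $i-t$ to entry $i$ of $\xi_t$. The operator $\mathcal A^*\mathcal A$ preserves levels, and so does its inverse. The operator $\mathcal B^*\mathcal B$ changes levels by at most one. In the Neumann series for $\mathcal Q^{-1}$ about $\mathcal A^*\mathcal A$, only terms of order at least $|i-j|$ contribute to $T_{ij}$. Thus $|T_{ij}|\lesssim\sigma^{|i-j|}$. Since $S^\top R$ is a shift by one index,
$$|(F_\star)_{i,j+1}-(F_\star)_{ij}|=|(F_\star C)_{ij}|\lesssim\sigma^{|i-j|-1},\qquad i\ne j . \tag{7}$$

Let $k=2+\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ and define
$$F_{ij}=\begin{cases}(F_\star)_{i1},&j<i-k,\\ (F_\star)_{ij},&|i-j|\le k,\\ (F_\star)_{iN},&j>i+k.\end{cases} \tag{8}$$
Then $(FC)_{ij}=0$ for $|i-j|>k+1$. Summing (7) toward the appropriate end of the path gives $|(F-F_\star)_{ij}|\lesssim\sigma^{|i-j|-1}$ for $|i-j|>k$. All absolute row and column sums of $F-F_\star$ are therefore $\lesssim\sigma^k$, and so is its norm.

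Since $\nu\le2/\rho$ and $\|D\|\lesssim1$,
$$\nu\|D\|\,\|F-F_\star\|^2\lesssim\rho^{k-1}\le\rho\varepsilon .$$
For $\rho_0$ small enough, Lemma 1(c) applies. ∎

### Proof of Proposition 2

For RI pairs, let $\mathcal G=\{(w,Fw)\}\subseteq\mathbb R^{V\cup E}$ and call the coordinates in $V$ *independent*. For LI pairs, let $\mathcal G=\{(F^\top a,a)\}$ and call those in $E$ independent. A pair is the same as a basis of $\mathcal G$. There are $n=2N-1$ coordinates, and at least $N-1\ge n/3$ of them are independent. If $n<42\ell$, any basis will do. Assume $n\ge42\ell$.

*Step 1: a partition.* Root the tree. Build the set of vertices and edges of the subtree at $v$ from $\{v\}$ by adjoining one branch at a time. Each branch is the union of the set for a child and the single edge from that child to $v$. This gives a binary hierarchy on $V\cup E$ in which every set with more than one element is a split.

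Going upward, mark a set when at least $42\ell$ of its elements lie in no marked subset. This makes between $1$ and $n/(42\ell)$ marks. Then also mark the lowest common ancestors of marked sets, and the whole set. The number $J$ of marks at most doubles, so $J\le n/(21\ell)$.

Each marked set $\Omega$ has at most two maximal marked proper subsets, which we call its *children*. Removing them leaves a *piece* $P_\Omega$ with fewer than $84\ell$ elements. The pieces partition $V\cup E$.

*Step 2: local vectors.* For a coordinate set $P$, let $\mathcal G_P$ be the space of vectors in $\mathcal G$ supported in $P$. Let $n_\Omega$ be the number of independent coordinates in $P_\Omega$. Consider vectors of $\mathcal G$ whose independent part is supported in $P_\Omega$. Vanishing outside $\Omega$ imposes at most $\ell$ linear conditions, and so does vanishing on each child. Thus $\dim\mathcal G_{P_\Omega}\ge n_\Omega-3\ell$.

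Choose a basis of each $\mathcal G_{P_\Omega}$ and divide it into groups of $2\ell$ vectors, with a remainder. The number of full groups is at least
$$\sum_\Omega\Big(\frac{n_\Omega-3\ell}{2\ell}-1\Big)\ge\frac{n}{6\ell}-\frac{5J}{2}\ge J .$$
Assign a different group $\psi_{\Omega,1},\dots,\psi_{\Omega,2\ell}$ to each marked $\Omega$. Each group is supported in a single piece, which need not be $P_\Omega$.

*Step 3: a nested basis.* Let $\pi_\Omega$ set the coordinates outside $\Omega$ to zero. The codimension of $\mathcal G_\Omega$ in $\pi_\Omega\mathcal G$ is the sum of the ranks of the two off-diagonal blocks of $F$, so it is at most $2\ell$. Going upward through the marked sets, choose:

- a basis $z_{\Omega,1},z_{\Omega,2},\dots$ of a complement $\mathcal T_\Omega$ of $\mathcal G_\Omega$ in $\pi_\Omega\mathcal G$;
- a basis $\mathcal E_\Omega$ of a complement of $\bigoplus_{\Omega'}\mathcal G_{\Omega'}$ in $\mathcal G_\Omega$, where $\Omega'$ runs over the children, that contains the chosen basis of $\mathcal G_{P_\Omega}$.

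By subtracting elements of the spaces $\mathcal G_{\Omega'}$, arrange that each of these vectors restricts on each child $\Omega'$ to an element of $\mathcal T_{\Omega'}$. The vectors in $\mathcal G_{P_\Omega}$ need no change. The union of all the $\mathcal E_\Omega$ is a basis of $\mathcal G$.

*Step 4: perturbation.* For $j\le\dim\mathcal T_\Omega$, replace the basis vector $\psi_{\Omega,j}$ by
$$g_{\Omega,j}=\psi_{\Omega,j}-\delta z_{\Omega,j}.$$
For small $\delta\ne0$, the resulting vectors form a pair for a gain $F_\delta$, and $F_\delta\to F$ as $\delta\to0$.

Say that $\Omega$ *owns* the vectors $g_{\Omega,j}$ and the unreplaced vectors of $\mathcal E_\Omega$. A vector owned by $\Omega$ is the sum of a vector supported in $P_\Omega$, possibly one $\psi_{\Omega,j}$, and a combination $\sum c_{\Omega',i}z_{\Omega',i}$ over the children. Add $\delta^{-1}\sum c_{\Omega',i}g_{\Omega',i}$ to it. This replaces each $z_{\Omega',i}$ by $\delta^{-1}\psi_{\Omega',i}$.

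Only vectors owned by children are added, so the change of basis is unitriangular and preserves the span. Each new vector is supported in at most four pieces. It therefore has at most $336\ell$ nonzero entries. ∎

### Proof of Theorem 3

We use a standard receding-horizon argument; compare [13]. Let $J_\tau(w)$ be the optimal cost in (1) subject to $u_t=0$ for $t\ge\tau$, and let $F_\tau w$ be the first optimal input. Take $\tau=\lceil\kappa\log(2\kappa/\varepsilon)\rceil$.

Since $J_\tau\le J_{\tau-1}$, dynamic programming gives
$$J_\tau(w)\ge L(w,F_\tau w)+\beta J_\tau(w+CF_\tau w).$$
Hence the cost of the stationary gain $F_\tau$ is at most $J_\tau$.

Along the optimal trajectory of (1), equation (2) and Lemma 1(a) give $\beta\|w_{t+1}\|_H^2\le(1-1/\kappa)\|w_t\|_H^2$. Follow this trajectory for $\tau$ steps and then apply zero input. This shows that
$$J_\tau(w_0)\le\|w_0\|_H^2+\frac{\beta^\tau\|w_\tau\|^2}{1-\beta}\le(1+\kappa e^{-\tau/\kappa})\|w_0\|_H^2 .$$
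Thus $F_\tau$ is $(\varepsilon/2)$-optimal. By Lemma 1(a), the matrix $\sqrt\beta(I+CF_\tau)$ is Schur stable, so the cost matrix is continuous in the gain near $F_\tau$. Since $H\succ0$, all gains close enough to $F_\tau$ are $\varepsilon$-optimal.

It remains to bound the split rank of $F_\tau$. Put $y_t=w_t-Su_t$. The objective defining $J_\tau$ is a positively weighted sum of the squared entries of $u_0,\dots,u_{\tau-1}$ and $y_0,\dots,y_\tau$. The entry $y_t(v')$ depends only on $w_0(v')$ and the inputs on edges incident to $v'$.

Let $\Omega$ be a split at $v$, and let $w_0$ vanish on $V\cap\Omega$. Collect the inputs on edges of $\Omega$ in a vector $\mathbf u$. Every endpoint of these edges other than $v$ has zero initial value and meets only edges of $\Omega$. The stationarity equations for $\mathbf u$ therefore have the form
$$P\mathbf u=P'\,(y_0(v),\dots,y_\tau(v))^\top,$$
with fixed matrices $P,P'$. Here $P\succ0$ because $W\succ0$. Hence $F_\tau$ has split rank at most $\tau+1$, and Proposition 2 completes the proof. ∎

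### Proof of Corollary 1

Apply Theorem 1 with $\theta=1/\rho$. Then $\log M$ is at most $\log(1/\rho)$ times a constant depending on $\beta$. Every RI column and LI row also has at least one nonzero entry. This proves the lower bounds.

The pairs $(I,F_\star)$ have size $O(N^2)$, which covers $\varepsilon=0$. Let $\varepsilon>0$. For $\rho_0<\rho\le1/2$, Theorem 3 gives the remaining upper bounds. For $\rho\le\rho_0$, take $F$ from (8). With $Z=[C\ \mathbf 1]$, the RI pair $(Z,FZ)$ has size $O(kN)$.

For a split at $v$, the block of $F$ has at most one column, or lies in $\{i<v\le j\}$, or lies in $\{j\le v\le i\}$. In the last two cases, all but at most $k+1$ rows are constant. The split rank is thus at most $k+2$. Apply this construction with accuracy $\varepsilon/2$, which increases $k$ by at most one. Proposition 2 and continuity of the cost then give an $\varepsilon$-optimal LI pair of size $O(kN)$. ∎

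### Proof of Lemma 4

Here $SS^\top=RR^\top=3I$, $SR^\top=A$, and $\nu=1+3/\rho$. For the potential of Lemma 2(a), equations (5) and (6) become
$$\beta^tw_t=\nu\big(\phi_t-\alpha(A)\phi_{t+1}\big),\qquad\beta^tw_{t+1}=\nu\big(\alpha(A)\phi_t-\phi_{t+1}\big).$$
On each eigenspace of $A$, we obtain $(1+\beta)\phi_t=\alpha\phi_{t+1}+\beta\alpha\phi_{t-1}$ for $t\ge1$.

We have $|\alpha|\le1$ and $f\ge1-\beta$. If $\alpha\ne0$, the characteristic roots are $\mu$ and $(1+\beta+f)/(2\alpha)$. The first has modulus at most $\beta$, and the second has modulus at least one. Since $\phi_t\to0$, it follows that $\phi_1=\mu\phi_0$. This also holds if $\alpha=0$.

Now $\alpha\mu=(1+\beta-f)/2$, so $w_0=\frac\nu2((1-\beta)I+f(A))\phi_0$, where $\phi_0=Hw_0$. The formula for $F_\star$ follows from (4). ∎

### Proof of Proposition 3

In this proof, $\lesssim$ hides constants that depend only on $\beta$ and $\rho$, and $c>0$ may decrease from line to line. We may assume $\delta\le1$. We use two classical facts.

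- A function holomorphic near $[-3,3]$ is approximated there, by polynomials of degree $n$, with error $O(e^{-cn})$ (Bernstein).
- Consider a locally uniformly bounded family of holomorphic functions on a connected open set. For a closed disc $K_0$ and a compact set $K_1$ in that set, its members satisfy $\max_{K_1}|\psi|=O((\max_{K_0}|\psi|)^c)$ uniformly. This follows from Hadamard's three-circles theorem along a chain of discs. We call it *propagation of smallness*.

*Step 1: passage to the infinite tree.* Choose a vertex $o$ with $|q_o|\ge1/k$, and put $n=\lfloor(g-2)/8\rfloor$. The ball of radius $4n$ about $o$ induces a tree. Identify it with a ball in the infinite cubic tree rooted at $o$, and discard the parts of $q$ and $\Sigma$ outside it.

If $P$ is a polynomial of degree at most $2n$, this does not change $P(A)q$ within distance $2n$ of $o$. From now on, $A$ is the adjacency operator of the infinite tree. Polynomial approximation of $f$ gives
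$$|(f(A)q)_v|\lesssim\omega:=\delta+e^{-cn}\qquad\text{if }v\notin\Sigma\text{ and }\operatorname{dist}(o,v)\le2n . \tag{9}$$

*Step 2: distance polynomials.* Define
$$Q_v(x)=\sum_{v'}q_{v'}x^{\operatorname{dist}(v,v')},\qquad\|Q_v\|_*=\max_{|x|\le1/2}|Q_v(x)| .$$
Then $|Q_v|\le1$ on the unit disc and $Q_v(0)=q_v$. Comparing distances from $v$ and from its three neighbors gives
$$(1+2x^2)Q_v-x\sum_{v'\sim v}Q_{v'}=(1-x^2)q_v . \tag{10}$$

Put $\lambda(x)=x^{-1}+2x$. The circle $|x|=1/2$ is mapped to an ellipse that meets the real axis at $\pm3$. This ellipse surrounds the spectrum $[-2\sqrt2,2\sqrt2]$ of $A$ [14]. On the circle, $(Q_v(x))_v$ is square summable, so (10) gives
$$\big((\lambda(x)I-A)^{-1}q\big)_v=\frac{xQ_v(x)}{1-x^2}.$$

The radicand of $f$ has one simple zero on each side of $[-3,3]$. Thus $f$ extends holomorphically to the plane with the two outward real rays from these zeros removed. By Cauchy's formula, $(f(A)q)_v$ is the constant Laurent coefficient of $\varphi Q_v$ on $|x|=1/2$, where
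$$\varphi(x)=f(\lambda(x))\,\frac{1-2x^2}{1-x^2}.$$
This function is holomorphic on $\{|x|<1/\sqrt2\}\setminus[x_-,x_+]$, for some $-1/2<x_-<0<x_+<1/2$.

*Step 3: empty subtrees.* Suppose $\operatorname{dist}(o,v)\le n$ and the subtree at $v$ does not meet $\Sigma$. We claim that $\|Q_v\|_*\lesssim\omega^c$.

A descendant at distance $j$ from $v$ has distance polynomial $x^jQ_v$. Let $b_j$ be the coefficient of $x^{-j}$ in $\varphi Q_v$. By (9), $|b_j|\lesssim\omega$ for $1\le j\le n$. Cauchy's estimate gives $|b_j|\lesssim2^{-j}$ for all $j\ge1$. Hence $\Pi_-(x)=\sum_{j\ge1}b_jx^{-j}$ satisfies $|\Pi_-|\lesssim\omega$ on $|x|\ge2$.

Write $\varphi Q_v=\Pi_-+\Pi_+$, where $\Pi_+$ is holomorphic on $|x|<1/\sqrt2$. This identity extends $\Pi_-$ to $\mathbb C\setminus[x_-,x_+]$. Both parts are locally bounded, uniformly in $q$ and $v$. Propagation of smallness gives $|\Pi_-|\lesssim\omega^c$ on each fixed compact subset of the slit plane.

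Fix a small disc $B$ centered in $(0,x_+)$ whose closure avoids $0$ and $x_+$. The restriction of $\varphi$ to the upper half of $B$ extends to a zero-free holomorphic function $\varphi_+$ on $B$. The square root changes sign across the slit, so $\varphi=-\varphi_+$ on the lower half. The two functions
$$\varphi_+Q_v-\Pi_+\qquad\text{and}\qquad-\varphi_+Q_v-\Pi_+$$
are holomorphic on $B$, and each equals $\Pi_-$ on one half of $B$. By propagation of smallness, both have modulus $\lesssim\omega^c$ on a smaller concentric disc. Subtracting them gives $|Q_v|\lesssim\omega^c$ there. One more application, in the unit disc, proves the claim.

*Step 4: induction.* Let $\eta\lesssim\omega^c$ be the bound from Step 3. We show that $\|Q_v\|_*\le8^i\eta$ whenever $\operatorname{dist}(o,v)\le n-2i$ and the subtree at $v$ contains fewer than $2^i$ points of $\Sigma$. Step 3 is the case $i=0$.

For $i\ge1$, the subtree of some child $v'$ contains fewer than $2^{i-1}$ points. The induction hypothesis applies to $v'$ and to both its children. Solve (10) at $v'$ for $Q_v$ on $|x|=1/2$, using $|q_{v'}|\le\|Q_{v'}\|_*$. This gives
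$$\|Q_v\|_*\le\big(2(\tfrac32+\tfrac54)+2\big)8^{i-1}\eta\le8^i\eta .$$

Finally, take $i=\lfloor\log_2k\rfloor+1$. If $2i>n$, then $k>2^{n/2-1}$. Otherwise,
$$1/k\le|Q_o(0)|\le8^i\eta\lesssim k^3\omega^c .$$
Each case gives the stated bound. ∎

### Proof of Theorem 4

Constants in this proof depend only on $\beta$ and $\rho$. Every RI column is nonzero, so for the lower bound we may assume that $\varepsilon$ is below a constant.

Take a column with $k$ nonzero entries. Lemmas 1(b) and 3 give vectors $p,q$, supported on a common set $\Sigma$ of at most $2k$ vertices, with
$$\|q\|_1\ge\|q\|=\Omega(1),\qquad\|p-H^{-1}q\|=O(\sqrt\varepsilon).$$
By Lemma 4, the entries of $f(A)q$ outside $\Sigma$ are $O(\sqrt\varepsilon)$. Apply Proposition 3 to $q/\|q\|_1$, and sum over the $N$ columns.

For the upper bound, Lemma 4 expresses $H$ and $\mu(A)H$ as functions of $A$ that are holomorphic near $[-3,3]$. Replace them by polynomial approximations of degree $O(\log(2/\varepsilon))$. By Lemma 1(c), the resulting gain is $\varepsilon$-optimal. Each of its $3N$ rows is supported in a ball of radius $O(\log(2/\varepsilon))$, which contains $(2/\varepsilon)^{O(1)}$ vertices. ∎
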